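# A Short Proof of the Communication Bounds for Distributed Covariance Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance sketch of $A\in\mathbb R^{n\times d}$ is a matrix $B$ with few rows such that $\|A^TA-B^TB\|$ is small. When the rows of $A$ are spread over $s$ machines, Huang, Lin, Zhang and Zhang (2021) proved that randomization reduces the communication needed to compute one. Deterministic protocols need $\Omega(skd/\varepsilon)$ bits for an $(\varepsilon,k)$-sketch, whereas a randomized streaming algorithm sends $O(skd+\sqrt{s\log d}\cdot kd/\varepsilon)$ words. We give short, self-contained proofs of both bounds. For the upper bound, each machine rounds the partial sums of its eigenvalues with one random shift. The error is controlled by counting terms in a trace expansion, with no appeal to the matrix Bernstein inequality. The same argument replaces $\log d$ by $\log\min\{d,k/\varepsilon\}$ and bounds the cost on every run. The lower bound follows by averaging one inequality over a random test vector.

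**Keywords:** Matrix Sketching, Distributed Streaming, Randomized Rounding, Communication Complexity

## 1. Introduction

Many computations on a data matrix $A$, including principal component analysis (PCA), depend only on $A^TA$. If the data is stored on many machines, one would like to approximate this product while moving as little data as possible.

**Covariance sketch.** The approximation takes the form $B^TB$, and its error is measured in the spectral norm. The permitted error is proportional to the squared distance from $A$ to the matrices of rank $k$, so nearly low-rank inputs must be sketched very accurately.

**Distributed models.** The rows of $A$ are divided arbitrarily among $s$ machines. In a *distributed streaming* algorithm, each machine reads its rows once in small space and then exchanges messages with a coordinator, which produces the output. The lower bound holds in the stronger *blackboard model*, where all messages are public and neither space nor the number of rounds is limited.

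The main result of Huang et al. (2021) is a gap between deterministic and randomized protocols: the term of the cost that depends on $\varepsilon$ grows like $s$ for the former and at most like $\sqrt s$ for the latter. We reprove both sides of this gap using elementary linear algebra and probability.

### 1.1 Preliminaries and Notation

Machine $i$ holds $A^{(i)}$, and $A=[A^{(1)};\cdots;A^{(s)}]$ is obtained by stacking rows. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A]_k$ for a best rank-$k$ approximation. PSD means positive semidefinite. Throughout, $0\le k\le d$, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

For a symmetric matrix $M$ with eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_d(M)$, put
$$\mathsf{tail}(M)=\sum_{j>k}\lambda_j(M)=\min_P\operatorname{tr}(PM),$$
where $P$ ranges over orthogonal projections of rank $d-k$. The two expressions agree because, in an eigenbasis of $M$, the diagonal entries of $P$ lie in $[0,1]$ and sum to $d-k$. A minimum of linear functions is superadditive, so
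$$\mathsf{tail}(M+N)\ge\mathsf{tail}(M)+\mathsf{tail}(N).\tag{1}$$

### 1.2 Problem Definitions

Set
$$\Delta=\mathsf{tail}(A^TA)=\|A-[A]_k\|_F^2,\qquad \alpha=\varepsilon/\max\{k,1\}.$$

**Definition 1** *A matrix $B$ is an $(\varepsilon,k)$-sketch of $A$ if $\|A^TA-B^TB\|\le\alpha\Delta$.*

In particular, an $(\varepsilon,0)$-sketch has error at most $\varepsilon\|A\|_F^2$.

**Real numbers and words.** We keep the conventions of Huang et al. (2021). Local arithmetic is exact, and space is counted in real numbers. For communication bounds in words, the input entries are integers of magnitude $\mathrm{poly}(nd/\varepsilon)$ and a word has $O(\log(nd/\varepsilon))$ bits.

### 1.3 Previous Results

For $k\ge1$, Frequent Directions (FD) computes an $(\varepsilon,k)$-sketch with $O(k/\varepsilon)$ rows in one pass (Liberty, 2013; Ghashami and Phillips, 2014). Sending one such sketch from each machine costs $O(skd/\varepsilon)$.

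Huang et al. (2021, Theorem 10 and Corollary 11) showed that deterministic protocols need $\Omega(skd/\varepsilon)$ bits when $k/\varepsilon\le d$. Their proof selects machines and row positions on which a rectangle is large, and then applies a result of Huang and Yi (2017) on large subsets of the cube.

Their randomized algorithm (Theorem 18 and Section 4 there) uses $O(kd/\varepsilon)$ space per machine and sends
$$O\Big(skd+\frac{\sqrt s\,kd}{\varepsilon}\sqrt{\log(d/\delta)}\Big)$$
words. With probability $1-\delta$ it outputs an $(\varepsilon,k)$-sketch $Q$ with $\|Q\|_F^2=\|A\|_F^2+O(\Delta)$. It splits each local sketch into two parts and samples the singular vectors of one part independently. The analysis rests on the matrix Bernstein inequality of Tropp (2012), which in turn uses Lieb's concavity theorem. Linear sampling probabilities give a factor $\log(d/\delta)$ in that analysis. The square root is obtained with quadratic probabilities and a truncation of the small singular values. We know of no later proof of either bound.

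### 1.4 Our Contributions

Theorem 4 and Corollary 5 recover the lower bound. Theorem 8 recovers the upper bound, including the space bound, the Frobenius norm guarantee and the word complexity. Table 1 lists the simplifications.

| Step | Huang et al. (2021) | This paper |
|---|---|---|
| Lower bound | Two selection steps and a cited lemma on the cube | One expectation and a short induction |
| Local sketches | FD guarantee, mergeability and two further lemmas | One use of (1) |
| Compression | Splitting, truncation and quadratic sampling | One rounding rule for all eigenvalues |
| Spectral error | Variance calculation and matrix Bernstein | Counting terms in a trace |
| Frobenius norm | Second variance calculation and scalar Bernstein | The $1\times1$ case of the same count |
| Low-rank inputs | A second streaming algorithm | FD is already exact |

Table 1: The steps of the two proofs.

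The main change is to round the local spectra at a common scale $\tau$. Every machine then makes an independent, mean-zero error of norm at most $\tau$. Such errors can be summed using only $\|XY\|\le\|X\|\|Y\|$, so the failure of matrices to commute causes no difficulty.

Appendix A shows that the counting argument also gives their tail bound for general sampling functions (Theorem 12 there), with the same constants. The main proof does not use it. We do not revisit their applications to PCA.

### 1.5 Other Related Work

The hard instance and the plan of compressing local FD sketches at random are those of Huang et al. (2021). The $\sqrt s$ saving appears earlier for frequency estimation (Huang et al., 2011). Lemma 2 is the argument of Liberty (2022), applied to all machines at once and keeping a term that he discards. Lemma 3 is due to Barvinok and Samorodnitsky (2007).

Our rounding rule is systematic sampling (Madow, 1949). Barnes et al. (2025) apply systematic sampling to singular values to minimize the Frobenius error of an unbiased approximation to one matrix; see also Wang et al. (2018) and Benzing et al. (2019).

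Lemma 7 is a weak matrix Hoeffding inequality of the kind proved by Ahlswede and Winter (2002). Expanding even trace powers is a classical method (see Tomczak-Jaegermann, 1974; Tropp, 2015), and Magen and Zouzias (2011) already used low rank to remove the ambient dimension from such bounds. Our contribution is the short route through these ideas. Every lemma we use is proved below.

## 2. Deterministic Matrix Sketching

We first describe the local sketches, which the randomized algorithm also uses, and then prove the lower bound.

**Frequent Directions.** Let $\ell=k+\lceil2/\alpha\rceil$, so that $2k<\ell=O(1/\alpha)$. Start with $C=0$. For each incoming row $a$, add $a^Ta$ to $C$. If the rank reaches $\ell$, subtract $\mu P$, where $\mu=\lambda_\ell(C)$ and $P$ is the orthogonal projection onto the range of $C$. After each row, $C$ is PSD of rank less than $\ell$, so it can be maintained in factored form in $O(\ell d)$ space. Let $C_i$ be the final matrix on machine $i$.

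**Lemma 2** *The matrix $D=A^TA-\sum_iC_i$ is PSD, and*
$$\sum_i\mathsf{tail}(C_i)+\frac2\alpha\|D\|\le\Delta .$$

**Proof** The matrix $D$ is the sum of all the subtracted matrices $\mu P$, over all machines. Each is PSD, has norm $\mu$, and has tail $(\ell-k)\mu\ge2\mu/\alpha$. Apply (1) to $A^TA=\sum_iC_i+\sum\mu P$, and use $\|D\|\le\sum\mu$. ■

Thus sending a factor of every $C_i$ yields an $(\varepsilon,k)$-sketch at a cost of $O(sd/\alpha)$ real numbers.

### 2.1 Deterministic Lower Bound

#### 2.1.1 Rectangles and Their Size

In a deterministic blackboard protocol, each message depends only on its sender's input and on earlier messages. The inputs producing a given transcript therefore form a *rectangle* $\mathcal B_1\times\dots\times\mathcal B_s$, and they share one output. A protocol of cost $c$ bits partitions the inputs into at most $2^c$ rectangles.

We measure a rectangle with a random vector $x\in\mathbb R^d$ whose coordinates are independent and satisfy $\Pr[x_j\le u]=(1+\tanh u)/2$. This logistic distribution has mean $0$ and variance $\pi^2/12<1$.

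**Lemma 3 (Barvinok and Samorodnitsky, 2007)** *Every nonempty $L\subseteq\{-1,1\}^d$ satisfies $\mathsf E\max_{y\in L}\langle x,y\rangle\ge\ln|L|$.*

**Proof** We have $\mathsf E|x_d+u|=\ln(e^u+e^{-u})$, since both sides have derivative $\tanh u$ and equal $u+o(1)$ as $u\to\infty$. Hence, for real $a,b$,
$$\mathsf E\max\{a+x_d,\,b-x_d\}=\tfrac{a+b}2+\mathsf E\big|x_d+\tfrac{a-b}2\big|=\ln(e^a+e^b).$$
Induct on $d$, the case $d=0$ being trivial. Split $L$ by its last coordinate into $L_+,L_-\subseteq\{-1,1\}^{d-1}$. If one part is empty, use the induction hypothesis and $\mathsf Ex_d=0$. Otherwise, average first over $x_1,\dots,x_{d-1}$. By Jensen's inequality and induction, the expected maximum is at least
$$\mathsf E\max\{\ln|L_+|+x_d,\ \ln|L_-|-x_d\}=\ln|L|.\qquad■$$

#### 2.1.2 Proof of the Lower Bound

**Theorem 4** *Let $12\le1/\varepsilon\le d$ and $t=\lfloor1/(12\varepsilon)\rfloor$. Suppose each machine holds a matrix in $\{-1,1\}^{t\times d}$. Any deterministic blackboard protocol that computes an $(\varepsilon,0)$-sketch uses at least $std/4\ge sd/(96\varepsilon)$ bits.*

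**Proof** Take a rectangle $\rho=\mathcal B_1\times\dots\times\mathcal B_s$ of the protocol and fix $A'\in\rho$. Let $L_i$ be the set of all rows of matrices in $\mathcal B_i$, so that $|\mathcal B_i|\le|L_i|^t$.

Given $x$, choose from each $\mathcal B_i$ a matrix containing a row that maximizes $\langle x,y\rangle$ over $y\in L_i$. These matrices form an input $A\in\rho$. The inputs $A$ and $A'$ share a sketch, and both have squared Frobenius norm $std$. Therefore
$$\sum_i\Big(\max_{y\in L_i}\langle x,y\rangle\Big)^2\le\|Ax\|^2\le\|A'x\|^2+2\varepsilon std\,\|x\|^2 .$$
Take expectations. Lemma 3 and Jensen's inequality give
$$\sum_i(\ln|L_i|)^2\le std+2\varepsilon std^2\le3\varepsilon std^2\le sd^2/4 .$$
By Cauchy–Schwarz, $\ln|\rho|\le t\sum_i\ln|L_i|\le std/2$. Covering all $2^{std}$ inputs thus takes at least $(2/\sqrt e)^{std}\ge2^{std/4}$ rectangles. ■

Huang et al. (2021) likewise need $\varepsilon$ below a constant, since their machines hold $\sigma/\varepsilon$ rows for a sufficiently small $\sigma$. As in their proof, larger $n$ is handled by appending zero rows.

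**Corollary 5** *If $12\le k/\varepsilon\le d$, computing an $(\varepsilon,k)$-sketch deterministically requires $\Omega(skd/\varepsilon)$ bits.*

**Proof** Since $\Delta\le\|A\|_F^2$, such a sketch is an $(\varepsilon/k,0)$-sketch. ■

## 3. Randomized Algorithm

In this section communication is counted in real numbers. Section 4 converts the bounds to words.

**Main idea.** If the eigenvalues of $C_i$ are rounded to multiples of $\tau$, only about $k+\mathsf{tail}(C_i)/\tau$ of them remain nonzero. By Lemma 2, the machines together send about $sk+\Delta/\tau$ rows. If the rounding is unbiased, their errors add up to about $\tau\sqrt s$. So we can afford $\tau\approx\alpha\Delta/\sqrt s$.

### 3.1 Rounding the Spectrum

Let $C=\sum_j\lambda_jv_jv_j^T$ be a spectral decomposition with $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $\tau>0$. Draw one number $u$ uniformly from $[0,1)$, and for $0\le j\le d$ set
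$$S_j=\lambda_1+\dots+\lambda_j,\qquad \tilde S_j=\tau\lfloor S_j/\tau+u\rfloor .$$
Define $\tilde\lambda_j=\tilde S_j-\tilde S_{j-1}$ and $\mathsf{Round}(C,\tau)=\sum_j\tilde\lambda_jv_jv_j^T$. Each $\tilde\lambda_j$ is a nonnegative multiple of $\tau$. Zero eigenvalues stay zero, so only the factored form of $C$ is needed.

**Lemma 6** *Let $\tilde C=\mathsf{Round}(C,\tau)$ and $X=\tilde C-C$. Then $\mathsf EX=0$, and for every $u$,*
$$\|X\|\le\tau,\qquad|\operatorname{tr}X|\le\tau,\qquad\operatorname{rank}X\le\operatorname{rank}C,\qquad\operatorname{rank}\tilde C\le k+1+\mathsf{tail}(C)/\tau .$$

**Proof** Since $\mathsf E\lfloor z+u\rfloor=z$, we have $\mathsf EX=0$. All the errors $\tilde S_j-S_j$ lie in the interval $(\tau u-\tau,\tau u]$, so every sum of consecutive eigenvalues changes by less than $\tau$. Applied to single eigenvalues and to the full sum, this bounds $\|X\|$ and $|\operatorname{tr}X|$. Applied to the indices $j>k$, it shows that at most $\mathsf{tail}(C)/\tau+1$ of those $\tilde\lambda_j$ are nonzero. Finally, $X$ vanishes on the kernel of $C$. ■

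Next we add up the errors of different machines.

**Lemma 7** *Let $X_1,\dots,X_s$ be independent symmetric random matrices with $\mathsf EX_i=0$, $\|X_i\|\le\tau$ and $\operatorname{rank}X_i\le r$, where $r\ge1$. Then $X=\sum_iX_i$ satisfies*
$$\Pr[\|X\|\ge t]\le2r\exp\big(-t^2/(4s\tau^2)\big)\qquad\text{for all }t>0.$$

**Proof** Scale so that $\tau=1$. For even $p\ge2$,
$$\mathsf E\|X\|^p\le\mathsf E\operatorname{tr}X^p=\sum_{i_1,\dots,i_p}\mathsf E\operatorname{tr}(X_{i_1}\cdots X_{i_p}).$$
A term vanishes if some index occurs exactly once. Every other term is at most $r$, because the product has norm at most $1$ and rank at most $r$. Hence $\mathsf E\|X\|^p\le rN_p$, where $N_p$ counts the sequences in $\{1,\dots,s\}^p$ in which no index occurs exactly once. This also holds for $p=0$. Grouping sequences by the multiplicities of their indices gives, for $\theta\ge0$,
$$\sum_{p\ge0}N_p\frac{\theta^p}{p!}=\Big(\sum_{j\ne1}\frac{\theta^j}{j!}\Big)^s=(e^\theta-\theta)^s\le e^{s\theta^2}.$$
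The last step uses $e^\theta-\theta\le1+\theta^2$ for $\theta\le1$, and $\theta\le\theta^2$ otherwise. Summing over even $p$, we obtain $\mathsf E\cosh(\theta\|X\|)\le re^{s\theta^2}$. By Markov's inequality, $\Pr[\|X\|\ge t]\le2re^{s\theta^2-\theta t}$. Take $\theta=t/(2s)$. ■

### 3.2 Covariance Error $\varepsilon\|A-[A]_k\|_F^2/k$

Set
$$r=\min\{d,\ell\},\qquad m=\frac{16}{\alpha}\sqrt{s\ln(4r/\delta)} .$$

**Algorithm 1** Distributed covariance sketch.

1. Machine $i$ computes $C_i$ by FD and sends $\mathsf{tail}(C_i)$.
2. The coordinator returns $T=\sum_i\mathsf{tail}(C_i)$.
3. Using its own randomness, machine $i$ computes $\tilde C_i=\mathsf{Round}(C_i,\tau)$ with $\tau=T/m$. If $T=0$, it takes $\tilde C_i=C_i$. It sends the row $\sqrt{\tilde\lambda_j}\,v_j^T$ for each nonzero eigenvalue $\tilde\lambda_j$ of $\tilde C_i$.
4. The coordinator stacks these rows and outputs the resulting matrix $Q$.

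**Theorem 8** *With probability at least $1-\delta$, Algorithm 1 outputs an $(\varepsilon,k)$-sketch $Q$ with*
$$\big|\|Q\|_F^2-\|A\|_F^2\big|\le2\|A-[A]_k\|_F^2 .$$
*For $k\ge1$, each machine makes one pass in $O(kd/\varepsilon)$ space, and the communication on every run is*
$$O\bigg(skd+\frac{\sqrt s\,kd}{\varepsilon}\sqrt{\log\frac{\min\{d,k/\varepsilon\}}{\delta}}\bigg).$$
*For $k=0$, the space is $O(d/\varepsilon)$ and the expected communication is $O\big(s+\frac{\sqrt s\,d}{\varepsilon}\sqrt{\log(\min\{d,1/\varepsilon\}/\delta)}\big)$.*

**Proof** All we use about $T$ is that
$$\sum_i\mathsf{tail}(C_i)\le T\le2\Delta,\tag{2}$$
which holds by Lemma 2.

*Cost.* The space is that of FD, and steps 1 and 2 send $O(s)$ numbers. If $T=0$, every $C_i$ has rank at most $k$. Otherwise, Lemma 6 and (2) bound the number of rows sent by $s(k+1)+T/\tau=s(k+1)+m$. When $k=0$, the expected number is at most $\sum_i\mathsf E\operatorname{tr}\tilde C_i/\tau\le T/\tau=m$, because each row has squared norm at least $\tau$. Each row costs $d$ numbers.

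*Error.* Let $X_i=\tilde C_i-C_i$ and $X=\sum_iX_i$. If $T=0$, then $X=0$. Otherwise apply Lemma 7 with
$$t=2\tau\sqrt{s\ln(4r/\delta)}=\alpha T/8\le\alpha\Delta/4,$$
once to the $X_i$ and once to the $1\times1$ matrices $\operatorname{tr}X_i$. With probability at least $1-\delta$, both $\|X\|$ and $|\operatorname{tr}X|$ are at most $\alpha\Delta/4$. Now $Q^TQ-A^TA=X-D$, where $D$ is PSD and $\|D\|\le\alpha\Delta/2$ by Lemma 2. Hence
$$\|Q^TQ-A^TA\|\le\tfrac34\alpha\Delta,\qquad\|Q\|_F^2\le\|A\|_F^2+\tfrac14\Delta .\tag{3}$$
Finally, for any $(\varepsilon,k)$-sketch $Q$, corresponding eigenvalues of $Q^TQ$ and $A^TA$ differ by at most $\alpha\Delta$. So
$$\|Q\|_F^2\ge\sum_{j\le k}\lambda_j(Q^TQ)\ge\|A\|_F^2-\Delta-k\alpha\Delta\ge\|A\|_F^2-2\Delta,\tag{4}$$
which completes the proof. ■

The case $k=0$ gives the bound in Theorem 15 of Huang et al. (2021). That theorem takes $\|A\|_F^2$ as known. Under this assumption we can use $T=\|A\|_F^2$ and omit the initial exchange, which removes the $O(s)$ term.

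The output can also be shortened. By (3) and (4), $\mathsf{tail}(Q^TQ)\le3\Delta$. If the coordinator runs FD on the rows it receives, Lemma 2 shows that it obtains a sketch with fewer than $\ell$ rows and error at most $3\alpha\Delta$. Starting with $\varepsilon/3$ restores the error $\alpha\Delta$.

## 4. Bit Complexity for Communication Costs

We now show that Theorem 8 holds in words. Let the integer $H=\mathrm{poly}(nd/\varepsilon)$ be a known upper bound on $\|A\|_F^2$. Like Boutsidis et al. (2016) and Huang et al. (2021), we distinguish cases by rank, but here each machine decides locally.

**Case 1: $\operatorname{rank}A^{(i)}\le2k$.** Since $\ell>2k$, this happens exactly when FD makes no subtraction and $\operatorname{rank}C_i\le2k$. Then $C_i=A^{(i)T}A^{(i)}$ has integer entries of magnitude at most $H$. The machine sends a matrix $W$ formed by a maximal independent set of columns of $C_i$, together with their index set $J$. This takes $O(kd)$ words.

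Let $K$ consist of the rows of $W$ indexed by $J$. Then $K^{-1/2}W^T$ is an exact factor of $C_i$. Indeed, write $C_i=M^TM$ with $M$ of full row rank. The columns of $M$ indexed by $J$ form an invertible matrix $M_J$, and $W=M^TM_J$, $K=M_J^TM_J$. Thus $WK^{-1}W^T=C_i$.

Run the rest of the algorithm on the other machines, if there are any, and append these exact factors to its output. Deleting rows cannot increase $\Delta$, by (1). Restoring them together with their exact factors leaves $Q^TQ-A^TA$ unchanged. We may therefore assume that all machines are in the next case.

**Case 2: $\operatorname{rank}A^{(i)}>2k$.** Now $s\le n$ and $q=\operatorname{rank}A>2k$. We argue as in Clarkson and Woodruff (2009). The product of the nonzero eigenvalues of $A^TA$ is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. With $\lambda=\lambda_{k+1}(A^TA)$, this gives $1\le H^k\lambda^{q-k}\le(H\lambda)^{q-k}$. Hence $\Delta\ge\lambda\ge1/H$.

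In step 1, round each $\mathsf{tail}(C_i)$ up to a multiple of $1/(nH)$, and let $T$ be the sum of the rounded values. These numbers take $O(1)$ words each. Since $T\le\Delta+1/H$, condition (2) still holds.

In step 3, truncate every entry toward zero to a multiple of $\eta$, obtaining $\hat Q$. The matrix $Q$ has at most $n$ rows, each of squared norm at most $H+\tau\le2H$. So
$$\|Q^TQ-\hat Q^T\hat Q\|\le2\|Q\|_F\|Q-\hat Q\|_F\le3n\sqrt{dH}\,\eta\le\frac{\alpha}{4H}\le\frac{\alpha\Delta}4$$
for a suitable $\eta=1/\mathrm{poly}(nd/\varepsilon)$, and each entry of $\hat Q$ takes $O(1)$ words. Whenever (3) holds, $\hat Q$ is an $(\varepsilon,k)$-sketch. Its Frobenius norm guarantee follows from $\|\hat Q\|_F\le\|Q\|_F$ and (4).

## 5. Conclusion

We have derived the gap between deterministic and randomized covariance sketching from four short lemmas. Huang et al. (2021) asked whether the factor $\sqrt{\log d}$ in their upper bound can be removed. Theorem 8 bounds this factor independently of $d$, but it does not eliminate the logarithm. We do not settle that question, or the optimal dependence on $s$.

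## Appendix A. General Sampling Functions

Let $\sigma_{ij}$ be the nonzero singular values of $A^{(i)}$, with right singular vectors $v_{ij}$. Form $B$ by including each row $\sigma_{ij}v_{ij}^T/\sqrt{g_{ij}}$ independently with probability $g_{ij}\in(0,1]$.

**Theorem 9 (Theorem 12 of Huang et al., 2021)** *Let $M=\max_{i,j}\sigma_{ij}^2/g_{ij}$ and $\kappa^2=\sum_i\max_j\sigma_{ij}^4(1-g_{ij})/g_{ij}$. For $t>0$,*
$$\Pr[\|B^TB-A^TA\|\ge t]\le2d\exp\Big(\frac{-t^2/2}{\kappa^2+Mt/3}\Big).$$

**Proof** Scale so that $M=1$. We may assume $\kappa>0$, since otherwise the error is zero. The error $X_i$ of machine $i$ is diagonal in the basis $(v_{ij})_j$. Reading off its entries gives $\mathsf EX_i=0$, $\|X_i\|\le1$ and $\sum_i\nu_i=\kappa^2$, where $\nu_i=\|\mathsf EX_i^2\|$.

Consider a sequence $i_1,\dots,i_p$ in which no index occurs exactly once. We claim that
$$\|\mathsf E[X_{i_1}\cdots X_{i_p}]\|\le\prod_{i\in\{i_1,\dots,i_p\}}\nu_i ,$$
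an estimate in the spirit of Buchholz (2001). Apply the factors from right to left to a fixed unit vector. Immediately after the last use of $X_i$, take the expectation $\mathsf E_i$ over $X_i$ alone. By independence, this does not change the mean of the final vector. We track $\mathsf E\|z\|^2$ for the current vector $z$.

- At the first use of $X_i$, the vector $z$ is independent of $X_i$, so $\mathsf E\|X_iz\|^2\le\nu_i\mathsf E\|z\|^2$.
- At an intermediate use, $\|X_iz\|\le\|z\|$.
- At the last use, Cauchy–Schwarz gives $(\mathsf E_i\langle X_iy,z\rangle)^2\le\nu_i\mathsf E_i\|z\|^2$ for every unit vector $y$. Hence $\|\mathsf E_i[X_iz]\|^2\le\nu_i\mathsf E_i\|z\|^2$.

Each index that occurs thus contributes a factor of at most $\nu_i^2$ to the squared norm, which proves the claim.

Now repeat the count in Lemma 7 with these weights and with $r=d$. For $X=\sum_iX_i$ and $0\le\theta<3$,
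$$\mathsf E\cosh(\theta\|X\|)\le d\prod_i\Big(1+\nu_i\sum_{j\ge2}\frac{\theta^j}{j!}\Big)\le d\exp\Big(\frac{\kappa^2\theta^2/2}{1-\theta/3}\Big),$$
where we used $j!\ge2\cdot3^{j-2}$. Apply Markov's inequality with $\theta=t/(\kappa^2+t/3)$. ■
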